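# A Short Proof and a Correction of the Convergence Bound for Semi-Asynchronous Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kou, Ji, Zhong and Zhang bound the optimality gap of their semi-asynchronous over-the-air scheme, PAOTA, in terms of a per-round factor $A$ and a per-round error $G_r$. We derive this bound from one weighted Cauchy–Schwarz inequality and one completed square. The proof gives the printed constants whenever $A\ge1$, over the whole step-size range of the original argument. The restriction on $A$ cannot be removed, because the printed bound is false for every choice of constants with $A<1$. In that case the same proof gives the best possible factor, which is $1$, and gives a contraction under the Polyak–Łojasiewicz condition.**

***Index Terms*—Federated edge learning, over-the-air computation, stale updates, convergence analysis.**

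## I. Introduction

In federated edge learning, devices train a common model by sending local updates to a server. Over-the-air computation (AirComp) lets the wireless channel add these updates, and periodic aggregation lets the server proceed without waiting for slow devices. The aggregate is then both noisy and stale.

Kou et al. [1] combine the two techniques in PAOTA, and their Theorem 1 bounds the resulting optimality gap. Their analysis builds on the synchronous AirComp analysis of [2] and the staleness conditions of [3]. It first solves a recursive inequality for the drift of the local models. It then estimates the linear and quadratic terms of the smoothness inequality separately, and inserts the drift bound into each. We know of no other proof of this bound. The later analyses [4], [5] concern different protocols.

We instead treat a round as one biased gradient step. The closest earlier argument is the descent lemma of Ajalloeian and Stich [6, Lemma 2], from which we take this viewpoint and the standard completion of the square. That lemma does not apply directly, because here the bias is correlated with the sampling noise and the step starts from stale models. Our use of the Polyak–Łojasiewicz (PL) condition is also standard [6], [7], and appears for AirComp in [8].

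Our contributions are as follows:

- We give a short, self-contained proof of the bound of [1] for $A\ge1$. The Cauchy–Schwarz weights are chosen so that the linear and quadratic terms form a square. The size of the local updates therefore never has to be estimated, and no drift lemma is needed.
- We show that the bound is false for $A<1$, even for strongly convex losses. The same short proof supplies a correct replacement.
- We obtain a smaller per-round error and dispense with one hypothesis of [1].

## II. System Model

### A. Learning Problem

Device $k\in\{1,\dots,K\}$ holds $D_k$ samples and has loss $F_k:\mathbb R^d\to\mathbb R$. The global loss is $F=\sum_k (D_k/D)F_k$, where $D=\sum_kD_k$, and its minimum value is $F^*$. The global model in round $r$ is $w^r$, with $w^1$ given. We write

$$
\Delta_r=\mathbb E F(w^r)-F^*,\qquad \gamma_r=\mathbb E\|\nabla F(w^r)\|^2 .
$$

### B. Periodic Aggregation via AirComp

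Round $r\in\{1,\dots,R\}$ has two stages. We omit the index $r$ on local quantities.

(a) **Local training.** A device that uploads in round $r$ started from the model $y_k=w^{r-s_k^r}$, where $s_k^r\ge0$ is its delay. It has taken $M$ stochastic gradient steps of size $\eta>0$:

$$
z_{k,0}=y_k,\qquad z_{k,\tau+1}=z_{k,\tau}-\eta\big(\nabla F_k(z_{k,\tau})+e_{k,\tau}\big),\quad 0\le\tau<M. \tag{1}
$$

Here $e_{k,\tau}$ is the error of a freshly sampled mini-batch.

(b) **Aggregation.** Let $b_k^r\in\{0,1\}$ indicate an upload, and let $p_k^r\ge0$ be the transmit power. Put $\varsigma_r=\sum_kb_k^rp_k^r>0$ and $\alpha_k^r=b_k^rp_k^r/\varsigma_r$. The server obtains

$$
w^{r+1}=\sum_k\alpha_k^r z_{k,M}+n^r/\varsigma_r. \tag{2}
$$

The channel noise $n^r$ (its real part, for a complex channel) is centered and independent of the mini-batches and of earlier rounds. It satisfies $\mathbb E\|n^r\|^2\le d\sigma_n^2$.

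The schedule and the powers are non-random, as in the theorem and proof of [1], where they stand outside the expectations.

## III. Convergence Analysis

We list the assumptions, give two lemmas, and then state the main theorem. Throughout,

$$
h=\eta M,\qquad x=Lh,\qquad q=1-2x^2>0 .
$$

The condition $q>0$ is implicit in [1], whose proof divides an inequality by $q$. Section IV shows that it is needed.

### A. Assumptions and Lemmas

All constants are nonnegative, and $L>0$. Assumptions 2–4 refer to each round $r\le R$ and each device uploading in it.

***Assumption 1:*** *The gradient $\nabla F$ is $L$-Lipschitz. In particular,*

$$
F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac L2\|w'-w\|^2. \tag{3}
$$

***Assumption 2:*** *The local iterates satisfy $\mathbb E\|\nabla F_k(z_{k,\tau})-\nabla F(y_k)\|^2\le\zeta$.*

As printed in [1], this assumption compares the local gradient at a local iterate with the global gradient at the global model. Our proof works whether that model is read as $y_k$ or as $w^r$. The appendix of [1] uses a variant in which both gradients are taken at one point. We cover that variant in Appendix C.

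***Assumption 3:*** *The stale models satisfy $\mathbb E\langle y_k-w^r,\nabla F(w^r)\rangle\le\delta\gamma_r$ and $\mathbb E\|y_k-w^r\|^2\le\epsilon^2$.*

In [1] these two bounds are imposed pointwise, together with a bound $\vartheta$ on ratios of gradient norms. We do not need the last condition, so $\vartheta$ below is arbitrary.

***Assumption 4:*** *The sampling errors satisfy $\mathbb E[e_{k,\tau}\mid z_{k,\tau},w^r]=0$ and $\mathbb E\|e_{k,\tau}\|^2\le\sigma^2$.*

This is ordinary unbiasedness. The model $w^r$ is built from earlier uploads, so it does not depend on the mini-batches in (1).

***Lemma 1:*** *Under Assumptions 1–4,*

$$
\Delta_{r+1}\le\Delta_r+\big(\delta-\tfrac h2\big)\gamma_r+G_r', \tag{4}
$$

*where*

$$
G_r'=h\zeta+2hL^2\epsilon^2+\frac{Lh^2(1+x)}{q}\sigma^2+L\epsilon^2+\frac{Ld\sigma_n^2}{2\varsigma_r^2}. \tag{5}
$$

*Proof:* See Appendix A. ∎

***Lemma 2:*** *Under Assumption 1, $\|\nabla F(w)\|^2\le2L(F(w)-F^*)$ for all $w$.*

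*Proof:* Take $w'=w-\nabla F(w)/L$ in (3) and use $F(w')\ge F^*$. ∎

### B. Main Result

Abbreviate

$$
\kappa=\frac{(\eta L^2+4M\eta^2L^3)\eta^2M^3}{q}=\frac{Lh^2x(1+4x)}{q}.
$$

The constants printed in [1] are then

$$
A=1+2L\delta-Lh+8L(L\eta^2M+\kappa)\vartheta^2 \tag{6}
$$

and

$$
\begin{aligned}
G_r={}&\underbrace{(2h+8L\eta M^2+4L^2\kappa)\zeta}_{(a)}+\underbrace{2hL^2\epsilon^2}_{(b)}+\underbrace{(2Lh^2+\kappa)\sigma^2}_{(c)}\\
&+\underbrace{L\epsilon^2K\sum\nolimits_k(\alpha_k^r)^2}_{(d)}+\underbrace{2Ld\sigma_n^2/\varsigma_r^2}_{(e)} .
\end{aligned} \tag{7}
$$

The factor $A$ is the same in every round, and superscripts on it below denote powers. Theorem 1 of [1] asserts that

$$
\Delta_{R+1}\le A^R\Delta_1+\sum_{r=1}^RA^{R-r}G_r+G_R. \tag{8}
$$

***Theorem 1:*** *Let Assumptions 1–4 hold. Then*

$$
\Delta_{R+1}\le\rho^R\Delta_1+\sum_{r=1}^R\rho^{R-r}G_r \tag{9}
$$

*with the following factor $\rho$.*

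1. *If $A\ge1$, then $\rho=A$. In particular (8) holds, even without its last term.*
2. *If $A<1$, then $\rho=1-\frac{\mu}{L}(1-A)$, for any $\mu\in[0,L]$ such that*

$$
\|\nabla F(w)\|^2\ge2\mu\,(F(w)-F^*)\quad\text{for all }w. \tag{10}
$$

*Proof:* See Appendix B. ∎

The value $\mu=0$ always satisfies (10). Thus (9) holds with $\rho=\max\{1,A\}$ under Assumptions 1–4 alone. For $\mu>0$, (10) is the PL condition, and the second case is a contraction.

The proof also gives (9) with the smaller error $G_r'$ in place of $G_r$. In $G'_r$ the powers enter only through the channel noise. The dependence of term $(d)$ on the weights, which the power control of [1] optimizes, can therefore be removed from the bound.

## IV. Counterexamples

The last step in [1] replaces $\gamma_r$ by its upper bound $2L\Delta_r$. This is valid only if the coefficient of $\gamma_r$ is nonnegative, so it cannot produce a factor below $1$. We now show that no other argument can do so under the same assumptions.

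### A. Failure Whenever $A<1$

***Proposition 1:*** *Fix any constants with $q>0$, any powers, and any $\rho<1$. There is an instance with $R=1$ that satisfies Assumptions 1–4 and has $\Delta_2>\rho\Delta_1+2G_1$. In particular, (8) fails for every choice of constants with $A<1$.*

*Proof:* For $c>0$, give every device the loss

$$
F(w)=Lc^2\big(1+\cos(w_1/c)\big),
$$

where $w_1$ is the first coordinate of $w$. This function is $L$-smooth, and $F^*=0$. Use exact gradients and start from $w^1=0$.

All local iterates equal $0$, so the left sides in Assumptions 2–4 vanish. We have $\Delta_1=2Lc^2$ and $w^2=n^1/\varsigma_1$. Since $\cos t\ge1-t^2/2$,

$$
\Delta_2-\rho\Delta_1\ge2(1-\rho)Lc^2-\frac{Ld\sigma_n^2}{2\varsigma_1^2}.
$$

This exceeds $2G_1$ for large $c$, because $G_1$ does not depend on $c$. ∎

If $\sigma_n=0$, all iterates in all rounds equal $0$. The pointwise conditions of [1], including the one involving $\vartheta$, then hold for every pair of iterates. For $A<1$ and any given $R$, (8) fails once $c$ is large.

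The same loss shows that $q>0$ is needed. Start at a minimizer, with $\zeta=\epsilon=\sigma_n=0<\sigma$. If $q<0$, then $G_1=Lh^2(2+x)\sigma^2/q<0$, and (8) reads $0\le2G_1$. At $q=0$ the constants are undefined.

### B. Failure for Strongly Convex Losses

Convexity does not restore (8), because a biased step can stall away from the optimum, as observed in [6]. Take $d=1$, $\mu=10^{-3}$, and two devices with equally many samples and losses

$$
F_1(w)=\tfrac\mu2(w-2)^2,\qquad F_2(w)=\tfrac\mu2(w+2)^2 .
$$

Use weights $(3/4,1/4)$, with $M=1$, $\eta=0.01$, $w^1=1$, and no delay or noise. The uploaded models are $1+\eta\mu$ and $1-3\eta\mu$. Hence $w^r=1$ and $\Delta_r=\mu/2$ for all $r$.

All assumptions of [1] hold with $L=1$, $\vartheta=2$, $\zeta=4\mu^2$ and $\delta=\epsilon=\sigma=\sigma_n=0$. These values give $0<A<0.994$ and $G_r<0.41\mu^2$. As $R\to\infty$, the right side of (8) tends to a limit below $69\mu^2$, which is less than $\mu/2$.

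## V. Conclusion

The PAOTA bound follows from a single descent inequality in which the linear and quadratic terms are handled together. It holds with its printed constants for $A\ge1$ and fails for $A<1$. In the latter range the optimal general factor is $1$, and the PL condition gives geometric decay to an error floor.

## Appendix A: Proof of Lemma 1

Fix $r$ and let $g=\nabla F(w^r)$. Average over the pairs $(k,\tau)$, $0\le\tau<M$, with the weights $\alpha_k^r/M$, which sum to $1$. Let $u$, $v$, $\bar g$ and $e$ be the averages of

$$
y_k-w^r,\qquad \nabla F_k(z_{k,\tau}),\qquad \nabla F(y_k),\qquad e_{k,\tau},
$$

respectively. By (1) and (2),

$$
w^{r+1}-w^r=u-hv-he+n^r/\varsigma_r .
$$

Assumptions 3 and 4 and Jensen's inequality give

$$
\mathbb E\langle g,u\rangle\le\delta\gamma_r,\qquad \mathbb E\langle g,e\rangle=0,\qquad \mathbb E\|u\|^2\le\epsilon^2,\qquad \mathbb E\|e\|^2\le\sigma^2 .
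$$

In the same way, Assumptions 1–3 give

$$
\tfrac12\mathbb E\|v-g\|^2\le\mathbb E\|v-\bar g\|^2+\mathbb E\|\bar g-g\|^2\le\zeta+L^2\epsilon^2. \tag{11}
$$

(If Assumption 2 is read with $w^r$ in place of $y_k$, then $\mathbb E\|v-g\|^2\le\zeta$ directly.)

Apply (3) and take expectations. The channel noise is centered and independent, so

$$
\Delta_{r+1}-\Delta_r\le\delta\gamma_r+\mathbb E\Big[\tfrac L2\|u-hv-he\|^2-h\langle g,v\rangle\Big]+\frac{Ld\sigma_n^2}{2\varsigma_r^2}. \tag{12}
$$

By Cauchy–Schwarz, $\|\sum_i a_i\|^2\le\sum_i\|a_i\|^2/\lambda_i$ for positive weights $\lambda_i$ with sum $1$. We use the weights

$$
\frac1{2(1+x)}+x+\frac q{2(1+x)}=1
$$

and obtain

$$
\tfrac L2\|u-hv-he\|^2\le L(1+x)\|u\|^2+\tfrac h2\|v\|^2+\frac{Lh^2(1+x)}q\|e\|^2 .
$$

The middle term completes a square:

$$
\tfrac h2\|v\|^2-h\langle g,v\rangle=\tfrac h2\|v-g\|^2-\tfrac h2\|g\|^2 .
$$

By (11), the expectation in (12) is therefore at most

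$$
-\tfrac h2\gamma_r+h(\zeta+L^2\epsilon^2)+L(1+x)\epsilon^2+\frac{Lh^2(1+x)}q\sigma^2 .
$$

Since $Lx=hL^2$, this proves (4). ∎

## Appendix B: Proof of Theorem 1

Each term of (5) is at most the corresponding term of (7). For $(c)$, use $2Lh^2+\kappa=Lh^2(2+x)/q$. For $(d)$, use $K\sum_k(\alpha_k^r)^2\ge1$. The other three are immediate. Also, (6) gives $\delta-h/2\le(A-1)/(2L)$. Lemma 1 thus yields

$$
\Delta_{r+1}\le\Delta_r+\frac{A-1}{2L}\gamma_r+G_r. \tag{13}
$$

If $A\ge1$, insert $\gamma_r\le2L\Delta_r$ from Lemma 2. If $A<1$, insert $\gamma_r\ge2\mu\Delta_r$ from (10). In both cases

$$
\Delta_{r+1}\le\rho\Delta_r+G_r,
$$

with $\rho\ge A\ge1-x>0$. Induction on $r$ gives (9). ∎

## Appendix C: The Same-Point Form of Assumption 2

This appendix is not needed for Theorem 1. It shows that the argument does not depend on the printed form of Assumption 2. In its place, the calculations in [1] use that each $F_k$ is $L$-smooth and that

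$$
\mathbb E\|\nabla F_k(y_k)-\nabla F(y_k)\|^2\le\zeta,\qquad \mathbb E\|\nabla F(y_k)\|^2\le\vartheta^2\gamma_r .
$$

***Proposition 2:*** *With these hypotheses replacing Assumption 2, Theorem 1 holds with $8L\eta^2M^2$ in place of $8L\eta M^2$ in term $(a)$. In particular, it holds unchanged for $\eta\le1$.*

The coefficient $8L\eta^2M^2$ is the one that the appendix of [1] derives before collecting terms into $G_r$.

*Proof:* Assumption 2 was used only to bound $H=\mathbb E\|v-\bar g\|^2$ in (11). So Lemma 1 holds with $hH$ in place of $h\zeta$, and it remains to bound $H$.

Write $|X|=(\mathbb E\|X\|^2)^{1/2}$ and put

$$
B=\frac{\sqrt\zeta+\sigma+\vartheta\sqrt{\gamma_r}}{1-x/2}.
$$

Then $|z_{k,\tau}-y_k|\le\eta\tau B$ for $\tau\le M$. Indeed, by (1), the smoothness of $F_k$ and induction on $\tau$,

$$
|z_{k,\tau}-y_k|\le\eta\sum_{j<\tau}\Big[\big(1-\tfrac x2\big)B+L\eta jB\Big]\le\eta\tau B .
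$$

Hence $|\nabla F_k(z_{k,\tau})-\nabla F(y_k)|\le\sqrt\zeta+L\eta\tau B$. Averaging over $(k,\tau)$ gives

$$
\sqrt H\le\sqrt\zeta+\frac{xB}2=\frac{2\sqrt\zeta+x\sigma+x\vartheta\sqrt{\gamma_r}}{2-x}.
$$

By Cauchy–Schwarz,

$$
H\le\frac{x+\frac9{4(1+4x)}}{(2-x)^2}\Big[(2+8x)\zeta+x\sigma^2+4x^2(1+4x)\vartheta^2\gamma_r\Big].
$$

The prefactor is at most $1$, since $x<3/4$ implies

$$
(1+4x)\big[(2-x)^2-x\big]=\big[1+x(3-4x)\big](4-x)>3 .
$$

Therefore

$$
hH\le(2h+8L\eta^2M^2)\zeta+Lh^2\sigma^2+4\kappa\vartheta^2\gamma_r .
$$

The first term is covered by the modified term $(a)$. The second is covered by $(c)$, because $(1+x)/q+1\le(2+x)/q$. The third is covered by $A$, because $\delta-h/2+4\kappa\vartheta^2\le(A-1)/(2L)$. Thus (13) holds, and the proof ends as in Appendix B. ∎

## References

[1] Z. Kou, Y. Ji, X. Zhong, and S. Zhang, "Semi-asynchronous federated edge learning for over-the-air computation," arXiv:2305.04066, 2023.

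[2] W. Guo, R. Li, C. Huang, X. Qin, K. Shen, and W. Zhang, "Joint device selection and power control for wireless federated learning," arXiv:2205.09306, 2022.

[3] X. Zhou, Y. Deng, H. Xia, S. Wu, and M. Bennis, "Time-triggered federated learning over wireless networks," arXiv:2204.12426, 2022.

[4] Z. Zheng, Y. Deng, W. Yi, H. Shin, and A. Nallanathan, "Over-the-air computation enabled semi-asynchronous wireless federated learning," *IEEE Trans. Commun.*, vol. 73, no. 10, pp. 8919–8936, 2025.

[5] "Air-FedGA: A grouping asynchronous federated learning mechanism exploiting over-the-air computation," arXiv:2507.05704, 2025.

[6] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051, 2020.

[7] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

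[8] X. Cao, G. Zhu, J. Xu, and S. Cui, "Transmission power control for over-the-air federated averaging at network edge," arXiv:2111.05719, 2021.
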